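# On the Complexity of Future Entropy Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Future entropy scaling (Cao, Valiant, and Liang, 2025) reweights each token according to the entropy that the reweighted model will have after emitting it. It was proposed as a substitute for global temperature scaling, and it runs in polynomial time given a regression oracle. We ask: without the oracle, is the substitute easier to compute than the method it replaces? We find a sharp transition in $\kappa=|\alpha|\,T\log|\mathcal V|$, where $\alpha$ is the adjustment weight, $T$ the length, and $\mathcal V$ the vocabulary. The critical value $a_*$ is the first zero of the solution to an explicit differential equation, and $3\le a_*\le 3.3$. Below it, we sample the adjusted model to any fixed accuracy in polynomial time, for every base model. Above it, approximating the probability of the first token is PSPACE-complete. Global temperature scaling needs only a constant number of generations on either side of the transition. The hardness persists when the weights are fitted by log loss and every future entropy is allowed an error linear in $T$.

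## 1 Introduction

A language model is entropy calibrated when the entropy of its generations equals its log loss on human text. Braverman et al. (2020) showed that applying a temperature to whole documents achieves this at no cost in log loss. That adjustment requires a sum over all documents, so Cao et al. (2025) replace it with a first-order approximation, future entropy scaling. They prove that this also calibrates, given a black box that learns to predict future entropies, and they propose future entropy as the quantity that practical decoders should approximate.

How hard is that quantity to approximate? For a fixed model, a few rollouts estimate it. Here, however, the entropy belongs to the adjusted model, whose later tokens depend on still later entropies. Direct simulation nests $T$ levels of rollouts. To our knowledge, neither an efficient unconditional algorithm nor a lower bound was known.

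We give both, with the same threshold. We first show that the sensitivity of the recursion is governed by an extremal problem for bounded martingales, and we find exactly when its value is finite. A single step can amplify errors once $\kappa>1$. Nevertheless, the total amplification stays bounded, uniformly in $T$, until $\kappa$ reaches $a_*$.

Below $a_*$, this bound lets us continue the future entropy analytically in the adjustment weight. We can then sample entire documents using a number of nested rollout levels that does not depend on $T$. Above $a_*$, unbounded amplification lets us build a noise-tolerant logic gate, and the adjusted model can evaluate quantified Boolean formulas.

The substitute can therefore be much harder than the original. At $\kappa=3.4$, an exact sample under global temperature scaling takes fewer than 30 generations on average. Approximating the first-token distribution under future entropy scaling can take $2^{\Omega(T)}$ model calls.

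## 2 Preliminaries

Responses have $T$ tokens from a vocabulary $\mathcal V$ with $|\mathcal V|\ge2$. Logarithms are natural, and $R=T\log|\mathcal V|$ is the largest possible entropy. A *prefix* $s$ is a prompt followed by part of a response, and its *height* is the number of tokens remaining. A query to the base model $\hat p$ returns its next-token distribution $\hat p_s$.

For $\alpha>-1$, the *adjusted model* $\pi$ and its *future entropy* $h$ are defined by $h=0$ at height zero and

$$
\pi_s(y)\propto \hat p_s(y)^{1+\alpha}e^{-\alpha h(sy)},\qquad h(s)=H(\pi_s)+\sum_y\pi_s(y)h(sy). \tag{1}
$$

This is the model in Section 5.1 of Cao et al. (2025), with a common weight at all steps. Tokens of base probability zero always keep probability zero. The *strength* $\kappa=|\alpha|R$ bounds how far the future entropy term can move a logit.

Their calibration procedure uses a prompt distribution $q$ and a human response distribution $p^*$. For $t=T,\dots,1$, it picks a weight $\alpha_t$ minimizing the log loss at step $t$, with a predictor $\hat f_{t+1}$ in place of $h$. It then fits $\hat f_t$ to the future entropy of the model built so far.

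Global temperature scaling instead gives a complete response $Y$ probability proportional to $\hat p(Y)^{1+\alpha}$. Rejection sampling, used for this purpose by Zhang et al. (2021), gives the following baseline (Appendix B.1).

**Proposition 2.1.** *Global temperature scaling can be sampled exactly with at most $e^\kappa$ proposed responses in expectation.*

## 3 Intuition: Amplification Along a Bounded Martingale

To see where a threshold comes from, put $x=\alpha h$ and drop the terms of order $\alpha$ in (1). A prefix then has value

$$
x=\sum_y\pi(y)x_y,\qquad \pi(y)\propto\hat p(y)e^{-x_y},
$$

and differentiation gives

$$
\frac{\partial x}{\partial x_y}=\pi(y)\bigl(1-(x_y-x)\bigr). \tag{2}
$$

Raising the entropy of a branch also moves probability away from it. When $x_y-x>1$, the second effect dominates and the derivative is negative. The derivatives sum to one, so their absolute values then sum to more than one.

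Along a generation, the values form a martingale in an interval of length $\kappa$. By the chain rule, the worst total sensitivity is $K(\kappa)$, where

$$
K(a)=\sup\ \mathbb E\prod_{t=1}^n\bigl|1-(M_t-M_{t-1})\bigr|.
$$

The supremum is over all $n$ and all martingales on finite probability spaces with values in an interval of length $a$.

Amplification requires large jumps, and a bounded martingale rarely makes many of them. The next result locates the balance between these effects. Let $U(z)=ze^{1-z}$ on $[0,1]$, and continue $U$ for $z\ge1$ by the scalar differential equation

$$
U'(z)=-\max_{0\le x\le\min(1,z-1)}\Bigl(1-\frac1{z-x}\Bigr)\bigl(U(z)+xe^{1-x}\bigr). \tag{3}
$$

**Proposition 3.1.** *The function $U$ has a first positive zero $a_*$, and $3\le a_*\le3.3$. Moreover, $K(a)<\infty$ if and only if $a<a_*$.*

The proof is in Appendix B.2. Rough numerical integration suggests $a_*\approx3.16$, but we use only the stated bounds.

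## 4 Theory: A Sharp Computational Threshold

### 4.1 Definitions

Fix $\alpha$ and let $p_s\propto\hat p_s^{1+\alpha}$, which is ordinary temperature sampling. Keeping $p$ fixed, define for real $b$

$$
\pi^b_s(y)\propto p_s(y)e^{-bv_b(sy)},\qquad v_b(s)=\frac{H(\pi^b_s)}R+\sum_y\pi^b_s(y)v_b(sy), \tag{4}
$$

with $v_b=0$ at height zero. Then $0\le v_b\le1$ and $\pi^0=p$. At $b=\alpha R$ we recover $\pi^b=\pi$ and $v_b=h/R$. Let $c_j(s)$ be the coefficient of $b^j$ in the Taylor series of $v_b(s)$ at zero.

### 4.2 Algorithm

Each $c_j$ can be estimated with $j+1$ nested levels of rollouts from $p$. The Taylor series need not converge at the target value of $b$. We therefore combine its coefficients using weights $\lambda_j$ obtained from a change of variable, following the interpolation method of Barvinok (2016).

> **Algorithm 1: Sampling by continuation**
>
> **Inputs:** base model, weight $\alpha$, prefix $s$, accuracy $\varepsilon$.
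>
> 1. Set $b=\alpha R$ and $k=O(\log(1/\varepsilon))$. Compute $\lambda_0,\dots,\lambda_k$ from (6).
> 2. For each token $y$ and each $j\le k$, compute an estimate $\hat c_j(sy)$ by Lemma A.3.
> 3. Draw $y$ with probability proportional to $p_s(y)\exp\bigl(-b\sum_j\lambda_j\hat c_j(sy)\bigr)$.
> 4. Append $y$ to $s$. If the response is incomplete, return to step 2.

### 4.3 Main theorem

**Theorem 4.1.**

**(a)** *Fix $a<a_*$. For every base model, every $\alpha$ with $\kappa\le a$, every prefix $s$, and every $\varepsilon\in(0,1/2]$, Algorithm 1 samples a continuation of $s$ within total variation distance $\varepsilon$ of $\pi$. Its running time is*

$$
(T|\mathcal V|/\varepsilon)^{O(\log^2(1/\varepsilon))},
$$

*where the constant depends only on $a$. In the same time, one can estimate $h(s)$ within $\varepsilon R$ with probability at least $1-\varepsilon$.*

**(b)** *Fix $a>a_*$ and $\mathcal V$. There are $\varepsilon_0,\alpha_0>0$ with the following property. Let $\alpha=\alpha(T)$ be computable in polynomial time, with $a/R\le|\alpha|\le\alpha_0$ for large $T$. Approximating the first-token probabilities of $\pi$ within $\varepsilon_0$ is PSPACE-complete when the base model is given as a circuit. With query access, every bounded-error randomized algorithm needs $2^{\Omega(T)}$ queries.*

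The same threshold determines whether a small predictor can represent the future entropy, however it is trained.

**Corollary 4.2.** *Fix $\mathcal V$ and $a>0$, and let $\alpha=a/R$. Consider polynomial-time base models with prompts of length polynomial in $T$.*

- *If $a<a_*$, then for every fixed $\varepsilon>0$, polynomial-size circuits predict $h$ within $\varepsilon R$ on every prefix.*
- *If $a>a_*$, there are a base model and $c>0$ such that no polynomial-size circuits predict $h$ with mean absolute error at most $cR$ on uniformly random prompts, unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.*

*Would fitted weights avoid the hard regime?* They need not, even for a base model within one bit per document of human text.

**Theorem 4.3.** *Fix $\mathcal V$. There are $\varepsilon_1>0$ and a polynomial-time map from quantified Boolean formulas to efficiently samplable triples $(q,p^*,\hat p)$, with $\mathrm{KL}(p^*\|\hat p)\le\log2$ on every prompt, such that the following holds. Run the procedure of Cao et al. with exact log loss minimization and any predictors that are within $\varepsilon_1R$ of their targets on every prefix. Then its first-token distribution on one designated prompt, known to a fixed accuracy, determines whether the formula is true.*

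These results do not contradict the calibration theorem of Cao et al., and they do not say that entropy calibration itself is hard. Their theorem needs accuracy only on average over human prefixes. Predictors that err elsewhere can produce a calibrated model far from (1), and Theorem 4.3 does not rule them out. We also leave open the critical case $\kappa=a_*$ and the threshold for arbitrary step-dependent weights.

## 5 Additional Related Work

The closest algorithms use the lookahead entropy of the *base* model. Braverman et al. (2020) use one step, Ahmed and Singh (2026) use several, and Uffenheimer and Weinstein (2026) accelerate the one-step adjustment by rejection sampling. These methods match a moment on human prefixes and do not compute (1). Shih et al. (2023) and Ji et al. (2026) study approximations to global temperature scaling.

The map differentiated in (2) is a weighted Boltzmann operator. Littman (1996) observed that this operator can expand distances, and Asadi and Littman (2017) showed that its value iteration can have several fixed points. Our algorithm continues to work well past the point where nonexpansion fails.

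The pattern of stability on one side of a threshold and hardness on the other follows Weitz (2006) and Sly (2010). Several techniques also have precedents. Proposition 3.1 uses the special-function method of Burkholder (1984). Peters and Regts (2019) pass from real stability to a complex neighborhood. Lemma A.2 adapts the invariance of BMO martingales under changes of measure (Kazamaki, 1994). Bezáková et al. (2018) use repelling fixed points in hardness gadgets.

## 6 Conclusion

Future entropy scaling agrees with global temperature scaling to first order, but the two have very different complexity. Below strength $a_*$, the adjusted model can be sampled without a learning oracle, although our algorithm is not practical. Above it, even a constant-accuracy approximation is PSPACE-complete. Unless $\mathrm{BPP}=\mathrm{PSPACE}$, an efficient decoder in that regime must exploit structure in the base model or aim at a different distribution.

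## A Proofs

We state four lemmas, derive the results of Section 4 from them, and then prove the lemmas.

For the algorithm, fix $0<a<a_*$. The letter $C$ denotes constants depending only on $a$. For a function $f$ on prefixes, $f_+$ is the function $y\mapsto f(sy)$ at the current prefix $s$. The variance of a complex variable is $\mathbb E|Z-\mathbb EZ|^2$.

Call a nonnegative cost on prefixes *summable* under a model if, from every starting prefix, its expected total over the remaining steps is at most $C$. We use one elementary fact repeatedly. If $\nu\propto\mu e^f$ with $f$ real and $|f|\le C$, then variances under $\mu$ and $\nu$ agree up to constant factors, and

$$
\mathrm{KL}(\mu\|\nu)=\log\mathbb E_\mu e^{f-\mathbb E_\mu f}\le C\operatorname{Var}_\mu f. \tag{5}
$$

The first lemma gives a complex neighborhood whose width does not depend on $T$.

**Lemma A.1.** *There is $\rho\in(0,1)$, depending only on $a$, such that each function $b\mapsto v_b(s)$ extends analytically to $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[-a,a])<\rho\}$, with $|v_\zeta(s)|\le2$.*

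The second prevents approximation errors from adding up over a document.

**Lemma A.2.** *If $\rho$ is small enough, then for all $\zeta\in\Omega$ and $b'\in[-a,a]$, the cost $\operatorname{Var}_{p_s}\bigl((v_\zeta)_+\bigr)$ is summable under $\pi^{b'}$.*

The third computes the coefficients.

**Lemma A.3.** *For $k\ge1$, $j\le k$, and $\eta\le1/2$, one can estimate $c_j(s)$ within $\eta$, with probability at least $1-\eta$, in time $(2^kT|\mathcal V|/\eta)^{O(k^2)}$.*

For hardness, we take $a>a_*$ instead. A *gadget* is a finite binary tree whose leaves are inputs, possibly repeated, or constants in $(0,a)$. An internal node has a weight $r\in(0,1)$ and computes

$$
x\oplus_r x'=\frac{re^{-x}x+(1-r)e^{-x'}x'}{re^{-x}+(1-r)e^{-x'}}.
$$

**Lemma A.4.** *For $a>a_*$, there are disjoint closed intervals $I_0,I_1\subset(0,a)$ and a gadget with rational weights and constants that maps $I_i\times I_j$ into the interior of $I_{\mathrm{NAND}(i,j)}$. For some $\eta>0$, this remains true when every internal node and constant leaf incurs an additive error of at most $\eta$.*

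**Proof of Theorem 4.1(a).** Let $b=\alpha R$, fix $L>2a/\rho$, and set

$$
\chi(z)=-\frac{\log(1-z)}L,\qquad z_0=1-e^{-L},\qquad z_1=1-\tfrac12e^{-L}.
$$

Then $\chi(0)=0$ and $\chi(z_0)=1$. For $|z|\le z_1$, we have $\frac12e^{-L}\le|1-z|\le2$ and $|\arg(1-z)|\le\pi/2$. Thus $\chi(z)$ lies within $2/L$ of $[0,1]$, and $b\chi(z)\in\Omega$.

Let $\tilde v(s)$ be the degree-$k$ Taylor polynomial of $z\mapsto v_{b\chi(z)}(s)$ at zero, evaluated at $z_0$. Explicitly,

$$
\tilde v(s)=\sum_{j=0}^k\lambda_jc_j(s),\qquad \lambda_j=b^j\sum_{i=0}^kz_0^i\,[z^i]\chi(z)^j. \tag{6}
$$

The coefficients of $\chi$ are nonnegative, so $|\lambda_j|\le a^j$. By Cauchy's formula,

$$
v_b(s)-\tilde v(s)=\frac1{2\pi i}\oint_{|z|=z_1}v_{b\chi(z)}(s)\Bigl(\frac{z_0}z\Bigr)^{k+1}\frac{dz}{z-z_0}.
$$

The error is therefore an integral of the functions $v_\zeta$ against a complex measure that does not depend on $s$. This measure has total mass at most $\theta=C(z_0/z_1)^k$, so $|v_b-\tilde v|\le2\theta$.

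Let $\tilde\pi_s(y)\propto p_s(y)e^{-b\tilde v(sy)}$. The chain rule, (5), Cauchy–Schwarz in the integral, and Lemma A.2 give

$$
\mathrm{KL}(\pi\|\tilde\pi)\le C\,\mathbb E_\pi\sum_t\operatorname{Var}_{p_{s_t}}\bigl((v_b-\tilde v)_+\bigr)\le C\theta^2,
$$

where $s_t$ runs over the prefixes visited. By Pinsker's inequality, some $k=O(\log(1/\varepsilon))$ makes both the total variation distance and $2\theta$ at most $\varepsilon/2$.

Finally, apply Lemma A.3 with $\eta=\varepsilon/(C^kT|\mathcal V|)$. Each step of Algorithm 1 is then within total variation distance $\varepsilon/(2T)$ of $\tilde\pi_s$, including the probability of estimation failure. Summing over steps proves the sampling claim. Estimating $R\tilde v(s)$ proves the claim about $h(s)$. ∎

**Proof of Theorem 4.1(b).** We reduce from quantified Boolean formulas, whose evaluation is PSPACE-complete (Stockmeyer and Meyer, 1973). AND and OR each have NAND formulas of depth two. A formula with $n$ quantified variables thus unfolds into a NAND tree of depth $2n$. Each leaf bit is computable in polynomial time from the path to it.

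Replace each gate by the gadget of Lemma A.4, copying subtrees for repeated inputs. Label a leaf bit $i$ by a fixed rational interior point of $I_i$. Add a top node of weight $1/2$, whose children are this tree and a constant leaf. The result has depth $D=O(n)$ and uses a fixed finite set of weights and labels.

The base model walks down this tree, emitting tokens $0$ and $1$ with probabilities $r$ and $1-r$. After reaching a leaf labeled $x$, it emits zeros until $\ell$ positions remain. It fills these with independent uniform tokens, where

$$
\ell=\Bigl\lfloor\frac{x}{\alpha\log|\mathcal V|}\Bigr\rfloor\quad(\alpha>0),\qquad 
\ell=\Bigl\lfloor\frac{a-x}{|\alpha|\log|\mathcal V|}\Bigr\rfloor\quad(\alpha<0).
$$

Since $\kappa\ge a$, we have $\ell\le(1-c)T$ for a constant $c>0$. It therefore suffices to take $T$ to be a large constant multiple of $n$. The model emits zeros off its support, and it has a polynomial-size circuit.

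Put $X=\alpha h$ if $\alpha>0$, and $X=a+\alpha h$ otherwise. Below a leaf, every step is deterministic or uniform, and all available tokens have the same future entropy. The adjustment leaves these steps unchanged. Hence $X$ at a leaf is within $|\alpha|\log|\mathcal V|$ of its label. At an internal node,

$$
X(s)=X(s0)\oplus_{r'}X(s1)+\alpha H(\pi_s),\qquad r'=\frac{r^{1+\alpha}}{r^{1+\alpha}+(1-r)^{1+\alpha}}.
$$

For bounded child values, this differs from $X(s0)\oplus_rX(s1)$ by $O(|\alpha|)$. When $\alpha_0$ is small, induction using Lemma A.4 places the value of the formula's root in $I_0$ or $I_1$, according to its truth value. The first token enters the formula with probability $1/(1+e^{X(\text{root})-X(\text{constant})})$. The two cases are separated by a constant, which proves hardness.

For the query bound, apply the construction to the OR of $2^n$ unknown bits. Each model query depends on at most one bit, and OR needs $\Omega(2^n)$ randomized queries.

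For membership in PSPACE, evaluate (1) depth first. Its derivative in $h(sy)$ is $\pi_s(y)(1-\alpha(G_y-h(s)))$, where $G_y=h(sy)-\log\pi_s(y)\ge0$ has mean $h(s)\le R$. Each level is therefore $(1+2\kappa)$-Lipschitz in the maximum norm, and $O(T\log(2+\kappa))$ bits of precision suffice. ∎

**Proof of Corollary 4.2.** Below the threshold, take a median of polynomially many estimates from Theorem 4.1(a). A union bound over all prefixes lets us fix the random bits.

Above it, we use the worst-case to average-case reduction for PSPACE (Sudan et al., 2001; Trevisan and Vadhan, 2007). There is a language in PSPACE such that polynomial-size circuits deciding it on 99% of the inputs of each length imply $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$.

Let the prompt be an input to this language. Reduce it to a formula and use the preceding model without its top node. On members and nonmembers, $h$ lies in two fixed intervals separated by $\Omega(R)$. For small $c$, Markov's inequality shows that thresholding a predictor with mean error $cR$ decides 99% of inputs. ∎

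**Proof of Theorem 4.3.** Take $a=2\log7>3.3$. On one designated prompt, let $p^*=\hat p$ be the model constructed for Theorem 4.1(b) with $\alpha=a/R$. Pad the formula so that $D$ is large, and take $T\ge2D$ even. Give this prompt probability $D^{-2}$.

Divide the remaining probability equally among prompts $1,\dots,D$. On prompt $j$, token $j$ is a random bit. If it is $1$, the last $T/2$ tokens are uniform. All other tokens are zero. The bit is $1$ with probability $1/2$ under $\hat p$ and $1/8$ under $p^*$. The two models have the same support, and their divergence is at most $\log2$.

At steps $t>D$, their conditionals agree. The choice $\alpha_t=0$ attains the least possible loss, so every minimizer preserves these conditionals on the support.

Now take $t\le D$ and write $b=\alpha_tR$. Only prompt $t$ and the designated prompt contribute to the loss at this step. On prompt $t$, the two predicted future entropies differ by $dR$, where $|d-1/2|\le2\varepsilon_1$. This prompt contributes

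$$
\frac{1-D^{-2}}D\;d\Bigl(\frac18-\frac1{1+e^{bd}}\Bigr)
$$

to the derivative of the loss in $b$. The designated prompt contributes $O(D^{-2})$, because the $b$-derivatives of its logits are bounded. The minimizer therefore satisfies $b=a+O(\varepsilon_1+1/D)$.

Let $X$ be $a/R$ times the true future entropy of the output model. On the designated prompt, $X$ obeys each gadget node equation up to an error of $O(\varepsilon_1+1/D)$, and each leaf label up to $O(1/T)$. For small $\varepsilon_1$ and large $D$, Lemma A.4 applies. The first token then separates true formulas from false ones as before. ∎

**Proof of Lemma A.1.** Fix $b\in[-a,a]$, and write $v=v_b$ and $K=K(a)$. We extend the recursion to $\zeta=b+\delta$ and bound $g=v_\zeta-v$. One-step expectations are under $\pi^b_s$. Put

$$
\Delta=v_+-\mathbb Ev_+,\qquad w=1-b\Delta,\qquad \sigma=\operatorname{Var}(v_+),\qquad \tau=\operatorname{Var}(g_+).
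$$

Note that $\mathbb Ew=1$. Define operators $Af=\mathbb E[wf_+]$ and $Bf=\mathbb E[|w|f_+]$, and let $\mathcal G=\sum_{j\ge0}B^j$. All one-step quantities are zero at height zero.

*Linear bounds.* Along a continuation, $v(s_t)+\sum_{i<t}H(\pi^b_{s_i})/R$ is a martingale in $[0,1]$ with increments $\Delta$. Multiplying it by $b$ gives $B^j1\le K$ for all $j$.

Let $\Phi=(1-v)^2$ if $b\ge0$, and $\Phi=v^2$ otherwise. Then $b\operatorname{Cov}(v_+,\Phi_+)\le0$. Since $|v-\mathbb Ev_+|\le1/T$, at positive heights we have

$$
B\Phi\ge A\Phi\ge\mathbb E\Phi_+\ge\Phi+\sigma-2/T.
$$

Telescoping gives

$$
\mathcal G\sigma\le3K. \tag{7}
$$

*One step.* Suppose $|\delta|$ and $m=\max|g_+|$ are below a small constant. Let $\bar g_+=g_+-\mathbb Eg_+$ and $u=-\delta\Delta-\zeta\bar g_+$. The new token weights are $\pi^b_s\,r$, where

$$
r=e^u/\mathbb Ee^u=1+u+O(|u|^2+\mathbb E|u|^2).
$$

Both $r$ and its principal logarithm are analytic here. Expanding,

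$$
\mathbb E[r(v_++g_+)]-\mathbb Ev_+=\mathbb Eg_++\mathbb E[(r-1)(\Delta+\bar g_+)]=Ag+O(\tau+|\delta|\sigma).
$$

The new entropy is $-\mathbb E[r(\log\pi^b_s+\log r)]$. It differs from the old one by $O((|\delta|+m)\log|\mathcal V|)$. Consequently,

$$
g=Ag+N,\qquad |N|\le C\Bigl(\tau+|\delta|\sigma+\frac{|\delta|+m}T\Bigr),\qquad |g|\le C(|\delta|+m). \tag{8}
$$

*The quadratic term.* Suppose (8) holds and $|g|\le\mu$ throughout a subtree. On that subtree,

$$
B|g|^2-|g|^2\ge A|g|^2-|g|^2\ge\mathbb E\bigl[w|g_+-g|^2\bigr]-2\mu|N|.
$$

Since $w\ge\frac12-\frac12b^2\Delta^2$, the expectation on the right is at least $\tau/2-2a^2\mu^2\sigma$. Also $\mathcal G(B|g|^2-|g|^2)=-|g|^2\le0$. Together with (7), this gives

$$
\mathcal G\tau\le4\mu\,\mathcal G|N|+12a^2K\mu^2. \tag{9}
$$

*Induction on height.* Let $m_k$ and $n_k$ be the maxima of $|g|$ and $\mathcal G|N|$ over heights at most $k$. Because $g=\sum_jA^jN$, we have $m_k\le n_k$. Apply $\mathcal G$ to the bound on $N$ in (8), and use (7) and (9). For a constant $C_1$, we get

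$$
n_k\le C_1\Bigl(m_kn_k+|\delta|+\frac1T\sum_{j<k}m_j\Bigr). \tag{10}
$$

We claim that $m_k\le2C_1|\delta|(1+2C_1/T)^k$ whenever $|\delta|<\rho$. This holds for $m_0=0$. If it holds below height $k$, then $m_{k-1}\le2C_1e^{2C_1}\rho$. For a small constant $\rho$, the recursion is then analytic at height $k$, and the last bound in (8) gives $m_k\le1/(2C_1)$. Absorbing the first term of (10) and summing the geometric series proves the claim.

Thus $|g|\le C\rho\le1$ on the disc around $b$. Two overlapping discs share a real interval, so their extensions agree. ∎

**Proof of Lemma A.2.** We first show how to change measure. Suppose a cost $0\le\gamma\le C$ is summable under $\mu$, and $\mathrm{KL}(\mu_s\|\nu_s)\le C\gamma(s)$ at every prefix. We claim that $\gamma$ is summable under $\nu$.

Use a common constant $C$ in these hypotheses. From any prefix, run one *round*, which ends when the response is complete or the accumulated cost exceeds $2C$. The divergence between the two laws of a round is at most $3C^2$. Under $\mu$, the round completes the response with probability at least $1/2$, by Markov's inequality. By data processing, it does so under $\nu$ with probability at least $\frac14e^{-6C^2}$. The expected number of rounds under $\nu$ is therefore bounded, and each costs at most $3C$. This proves the claim.

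Now choose $b\in[-a,a]$ with $|\zeta-b|<\rho$, and use the notation of the previous proof. The expected total of $\sigma$ under $\pi^b$ is at most one, since it is the variance of a martingale in $[0,1]$. By (8), $|\mathbb Eg_+-g|\le C(\tau+\sigma+1/T)$. Since $|g|\le C\rho$, a small enough $\rho$ gives

$$
\mathbb E|g_+|^2-|g|^2\ge\tau-\tfrac12(\tau+\sigma+1/T).
$$

Telescoping shows that the expected total of $\tau$ is at most two.

Write $\gamma_\zeta=\operatorname{Var}_{p_s}((v_\zeta)_+)$. We have shown that $\gamma_b+\gamma_\zeta$ is summable under $\pi^b$. By (5) and the claim, it is summable under $p$. The same argument applies to $\gamma_{b'}$. Applying the claim once more, from $p$ to $\pi^{b'}$ with cost $\gamma_{b'}+\gamma_\zeta$, finishes the proof. ∎

**Proof of Lemma A.3.** Write (4) as

$$
v_\zeta(s)=\mathbb E_{p_s}(v_\zeta)_++\Psi_s\bigl(\zeta,(v_\zeta)_+\bigr).
$$

For a small constant $r\le\rho/2$, the function $\Psi_s(\zeta,x)$ is analytic and bounded by $C$ on $|\zeta|\le r$, $\|x\|_\infty\le5$. Moreover, $\Psi_s(0,x)=H(p_s)/R$ does not depend on $x$.

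Let $\psi_j(s)$ be the coefficient of $\zeta^j$ in $\Psi_s(\zeta,(v_\zeta)_+)$. It depends only on $p_s$ and the coefficients $c_i(sy)$ with $i<j$, and it can be computed from them by truncated power series arithmetic. Unrolling the recursion gives

$$
c_j(s)=\mathbb E_p\sum_t\psi_j(s_t).
$$

Lemma A.1 gives $|c_i|\le2\rho^{-i}$, and we clip all estimates to these ranges. Polynomials with such coefficients have modulus at most four on $|\zeta|=r$. Cauchy's estimates then show that $\psi_j$ is bounded by $C^{j+1}$ and is $C^{j+1}$-Lipschitz in the lower coefficients, in the maximum norm.

To estimate $c_j$ within $\eta_j$, average over $O((C^{k+1}T/\eta_j)^2)$ rollouts of $p$. At every child of a visited prefix, recursively estimate the lower coefficients within $\eta_{j-1}=\eta_j/(2C^{k+1}T)$. Hoeffding's inequality and a union bound control all failures at a logarithmic extra cost per level. There are at most $k+1$ levels, and each multiplies the work by $(2^kT|\mathcal V|/\eta)^{O(k)}$. ∎

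**Proof of Lemma A.4.** Fix a closed interval $J\subset(0,a)$ of length $a_*$ and a point $c\in J$. Every binary martingale tree with values in $(0,a)$ is realized by a gadget: give a child of value $x$ weight proportional to its transition probability times $e^x$. By (2), the derivative of the root with respect to a leaf is the probability of that leaf times $\prod_t(1-(M_t-M_{t-1}))$. These derivatives sum to one.

*Shifts.* For nearby $x,x'\in J$, take a node whose children are an input at $x$ and the constant $2x'-x$, each with transition probability $1/2$. It sends $x$ to $x'$, with derivative at least $1/4$ when $|x-x'|\le1/2$. A bounded number of these nodes sends any point of $J$ to any other, with derivative at least a constant $c_J>0$.

*An amplifier.* By Proposition 3.1, martingales in $J$ have arbitrarily large total absolute derivative. They can be taken binary. Indeed, for fixed subtrees, the objective at a node is linear in its transition probabilities. These satisfy two linear equality constraints, so some optimum has at most two children. Nodes with one child can be deleted.

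The positive leaf derivatives account for at least half of the total. Connect those leaves by shifts to one input at $c$, keep the other leaves constant, and shift the root to $c$. For a large enough total, this gives a gadget $f$ with $f(c)=c$ and $f'(c)=\lambda>1$.

Koenigs' linearization theorem (Milnor, 2006, Section 8) provides an analytic function $\xi(u)=c+u+O(u^2)$ with $f(\xi(u))=\xi(\lambda u)$ near zero. Hence the iterates satisfy

$$
f^n(c+u)=c+\lambda^nu+O(\lambda^{2n}u^2), \tag{11}
$$

uniformly in $n$, whenever $\lambda^n|u|$ is sufficiently small.

*A fold.* Take a node with an input at $x$ and the constant $x-2$, both in $J$, each with transition probability $1/2$. By (2), its first derivative at $x$ is zero and its second derivative is $-1/2$. Composing with shifts gives a gadget

$$
Q(c+u)=c-\beta u^2+O(u^3),\qquad\beta>0.
$$

*A quadratic map.* The operation $\oplus_{1/2}$ equals the arithmetic mean up to an error quadratic in the difference of its inputs. Set $\omega=2/(\beta\lambda^n)$ and

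$$
G_n(x)=f^n\bigl(Q(x)\oplus_{1/2}(c+\beta\omega^2)\bigr).
$$

At $x=c+\omega u$ with $|u|\le2$, the argument of $f^n$ is $c+\frac12\beta\omega^2(1-u^2)+O(\omega^3)$. By (11),

$$
G_n(c+\omega u)=c+\omega\bigl(P(u)+O(\omega)\bigr),\qquad P(u)=1-u^2.
$$

*The gate.* The map $P(P(u))=2u^2-u^4$ multiplies distance to $0$ by at most $0.984$ on $[-0.6,0.6]$. It multiplies distance to $1$ by at most $0.441$ on $[0.9,1.1]$. For a large odd $j$, the iterate $P^j$ therefore sends $[-0.1,0.6]$ within $0.05$ of $1$, and $[0.9,1.1]$ within $0.05$ of $0$.

Fix this $j$, and then take $n$ large. The gadget $G_n^j(x\oplus_{1/2}x')$ has the required property for $I_i=c+\omega[i-0.1,i+0.1]$. By compactness and continuity, the property survives rational rounding and sufficiently small errors at its finitely many nodes. ∎

## B Derivations

### B.1 Sampling with a global temperature

For $\alpha\ge0$, propose $Y\sim\hat p$ and accept with probability $\hat p(Y)^\alpha$. By Jensen's inequality, the acceptance rate is at least $e^{-\alpha H(\hat p)}\ge e^{-\kappa}$.

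For $\alpha=-\theta\in(-1,0)$, let $u$ be uniform on responses and propose from $(1-\theta)\hat p+\theta u$. This mixture dominates $\hat p^{1-\theta}u^\theta$, which is proportional to the target and has total mass at least $e^{-\theta R}$. This proves Proposition 2.1. ∎

### B.2 The critical constant

We prove Proposition 3.1. The right side of (3) is Lipschitz in $U$ and locally Lipschitz in $z$. Thus $U$ exists, is unique, and obeys the usual comparison principle. Its derivative is locally Lipschitz, including at $z=1$.

*The bound $a_*\le3.3$.* Choosing $x=0$ in (3) gives $U(z)\le ze^{1-z}$. Choosing $x=1/2$ for $z\ge3/2$ and integrating gives

$$
U(3.3)+U(\tfrac12)\le\bigl(U(\tfrac32)+U(\tfrac12)\bigr)\,2.8e^{-1.8}<1.735\cdot0.463<0.824<U(\tfrac12).
$$

So $U(3.3)<0$, and $U$ has a zero before $3.3$.

*The bound $a_*\ge3$.* Let $m=2-\sqrt2$ and $\underline U(z)=1-\int_0^{z-1}\min(t,m)\,dt$. Then $\underline U(z)=m(3-z)$ for $z\ge1+m$. For an admissible $x$ in (3), put $d=z-1-x\ge0$. By comparison, it suffices to show

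$$
\frac d{1+d}\bigl(\underline U(z)+xe^{1-x}\bigr)\le\min(z-1,m).
$$

The bound by $z-1=d+x$ follows from $\underline U\le1$, $xe^{1-x}\le ex$, and $(e-1)dx\le d^2+x^2\le d^2+x$. This settles $z\le1+m$.

For $z\ge1+m$, note that $xe^{1-x}/(1+x)$ is maximized at $x=(\sqrt5-1)/2$, where it is below $0.57<m$. The left side is then at most $md(3-d)/(1+d)\le m$. Hence $U\ge\underline U>0$ on $[1,3)$.

*Finiteness below $a_*$.* Reflecting the interval lets us use the products $W_n=\prod_{t\le n}|1+\Delta_t|$, where $\Delta_t=M_t-M_{t-1}$. We claim that for $z,x\in[0,a_*]$ and $\Delta=x-z$,

$$
|1+\Delta|\,U(x)\le U(z)+\bigl(U(z)+U'(z)\bigr)\Delta. \tag{12}
$$

There are three cases.

1. Suppose $\Delta<-1$. Then (12) is equivalent to
$$
-U'(z)\ge\Bigl(1-\frac1{z-x}\Bigr)\bigl(U(z)+U(x)\bigr).
$$
For $x\le1$, this follows from (3). For $x>1$, replacing $x$ by $1$ increases both factors on the right.

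2. Suppose $\Delta\ge-1$ and $z\le1$. The right side of (12) equals $xe^{1-z}$. The left side is at most $(1+\Delta)e^{-\Delta}xe^{1-z}\le xe^{1-z}$.

3. Suppose $\Delta\ge-1$ and $z>1$. Let $S=-U'$, which is nonnegative on $[1,a_*]$. A maximizer in (3) remains admissible as $z$ increases. Differentiating with it held fixed gives $S'\ge-S$ almost everywhere, so $e^tS(t)$ is nondecreasing on $[1,a_*]$. Also $S\le0$ on $[0,1]$. Integrating from $z$ to $x$, in either direction, gives
$$
U(x)-U(z)\le-S(z)(1-e^{-\Delta}).
$$
Multiply by $1+\Delta$ and use $(1+\Delta)(1-e^{-\Delta})\ge\Delta$ to obtain (12).

By (12), $W_nU(M_n)$ is a supermartingale. For $a<a_*$, translate the range of the martingale to a closed interval $J\subset(0,a_*)$. Since $U\le1$, we get $K(a)\le1/\min_JU<\infty$.

*Divergence at $a_*$.* Suppose $K=K(a_*)<\infty$. A martingale in $[0,a_*]$ satisfies

$$
\mathbb E\bigl[|1+\Delta_{t+1}|M_{t+1}\mid\mathcal F_t\bigr]\ge M_t+\mathbb E[\Delta_{t+1}^2\mid\mathcal F_t].
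$$

Multiplying by $W_t$ and summing gives

$$
\sum_t\mathbb E[W_t\Delta_{t+1}^2]\le a_*K. \tag{13}
$$

We construct a martingale on a grid in $[0,a_*]$ of small mesh $\eta$, with both endpoints absorbing. It starts at the grid point nearest $1$. At an interior point $z\le1$, set $x=0$. At an interior point $z>1$, take a maximizer $x$ in (3), round it down to the grid, and replace it by zero if it is below $\sqrt\eta$. Put $d=z-x$. Move to $x$ with probability $\eta/(d+\eta)$, and to $z+\eta$ otherwise.

Before absorption, $d\ge\sqrt\eta$ and the conditional variance is $\eta d$. Taylor expansion gives

$$
\mathbb E[|1+\Delta|U(z+\Delta)]-U(z)=\frac\eta{d+\eta}\Bigl[dU'(z)+(d-1)U(z)+|1-d|U(x)\Bigr]+O(\eta^2).
$$

The bracket vanishes for $z\le1$. For $z>1$, we have $d\ge1$, and (3) shows that the bracket is $O(\sqrt\eta)$. In both cases the right side is $O(\sqrt\eta)\cdot\eta d$. By (13), uniformly in $n$,

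$$
\bigl|\mathbb E[W_nU(M_n)]-U(M_0)\bigr|=O(K\sqrt\eta).
$$

The conditional variance is at least $\eta^{3/2}$ before absorption. Thus (13) also implies $\mathbb E[W_n\mathbf 1\{0<M_n<a_*\}]\to0$. Since $U$ vanishes at both endpoints, $U(M_0)=O(K\sqrt\eta)$. But $U(M_0)\to1$ as $\eta\to0$, a contradiction. Hence $K(a)=\infty$ for every $a\ge a_*$. ∎
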